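# Nonconvergence of the relaxation algorithm for water tanks, with a sharp threshold for discs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the relaxation algorithm of Bonnans, Bessi Fourati and Smaoui for the equilibrium of a membrane that carries a given volume of water above an obstacle. Its limit points are known to be stationary. We show that this cannot be strengthened to convergence. Take the physical constants equal to 1, and let $j=3.83\ldots$ be the first positive zero of the Bessel function $J_1$. In every bounded Lipschitz plane domain containing a disc of radius larger than $j$, we construct $C^\infty$ data for which the iterates accumulate on a whole circle of global minimizers. This happens for a relatively open set of feasible starting points, and for every method satisfying the usual sufficient decrease and relative error conditions in $H^1_0$. The constant $j$ is optimal: on a disc, the algorithm converges for all data and starting points if and only if the radius is at most $j$.

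**Résumé**

Nous étudions l'algorithme de relaxation pour l'équilibre d'un réservoir d'eau souple, les constantes physiques valant 1. Soit $j$ le premier zéro positif de $J_1$. Dans tout domaine plan, borné et lipschitzien, contenant un disque de rayon strictement supérieur à $j$, nous construisons des données régulières et des points initiaux pour lesquels les itérés s'accumulent sur un cercle de solutions. La constante $j$ est optimale.

*Keywords:* Obstacle problem; Nonconvex variational problems; Decomposition algorithms; Nonconvergence; Abel integral equation

## 1. Introduction

Consider a membrane attached to the boundary of a bounded, connected Lipschitz domain $\Omega\subset\mathbb R^n$, $n=1$ or $2$. It bears a load $f\in L^2(\Omega)$ and a volume $L>0$ of water. Its downward displacement $v$ belongs to
$$K=\{v\in H^1_0(\Omega);\ v\le\Phi\text{ a.e.}\},$$
where the obstacle $\Phi$ is such that $K\neq\emptyset$. The water level $h(v)$ and the depth of water $\gamma(v)=(v-h(v))_+$ are determined by $\int_\Omega\gamma(v)=L$. Bonnans, Bessi Fourati and Smaoui [4] formulate the equilibrium as the nonconvex problem
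$$\operatorname*{Min}_{v\in K}\ F(v):=\frac12\int_\Omega|\nabla v|^2-\int_\Omega fv-\frac12\int_\Omega\gamma(v)^2-h(v)L.\tag{RP}$$
Their *relaxation algorithm* starts from $v^0\in K$, and takes for $v^{k+1}$ the solution of the classical obstacle problem with load $f+\gamma(v^k)$. They prove that the iterates are relatively compact and that their limit points are stationary [4, Theorem 10.2]. They also raise the question of whether the discretized iterates stay close to the continuous ones. Without load and obstacle, (RP) is the plasma problem of Temam [14] and of Berestycki and Brézis [3].

Convergence of a whole descent sequence is usually derived from a Łojasiewicz inequality. See Absil, Mahony and Andrews [1], Attouch, Bolte and Svaiter [2], and, for flows with obstacles, Colombo, Spolaor and Velichkov [6]. The classical counterexample is the "Mexican hat", a smooth function of two variables with a spiral valley (Palis and de Melo [10], and [1]). Poláčik and Rybakowski [12] and Poláčik and Simondon [13] obtained nonconvergent solutions of semilinear heat equations by designing the nonlinearity. Park and Pego [11] obtained them for a mass-constrained nonlocal flow with a fixed nonlinearity and no diffusion; their examples are unstable with respect to the initial data.

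In (RP) the nonlinearity is imposed by hydrostatics. We prove that the algorithm can nevertheless fail to converge, with smooth data, as soon as a plane domain contains a disc of radius larger than the first positive zero $j$ of $J_1$ (Theorem 7.1). The failure persists under small changes of the starting point, and all limit points are global minimizers. On a disc, a flat obstacle and an almost constant load suffice, and $j$ is the exact threshold (Corollary 7.2). We also give a spectral condition for convergence that does not require convexity (Theorem 3.1). Finally, we show that in the example the finite element iterates cannot approximate the continuous ones uniformly in $k$.

The example is a bubble of gas trapped under the liner of a flat-bottomed pond. The bubble slides at no cost, and we perturb the load so that its center moves in a Mexican hat. That shape is borrowed from [1, 10]. What has to be done here is to realize it by a linear term, and to control the iterates although the cost is not twice differentiable and the obstacle is active.

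## 2. Setting and descent sequences

We write $\|v\|=(\int_\Omega|\nabla v|^2)^{1/2}$, and $|v|_p$ for the norm of $L^p(\Omega)$. The open disc with center $y$ and radius $r$ is $B_r(y)$, and $B_r=B_r(0)$. Integrals are over $\Omega$ unless otherwise indicated. The letters $c,C$ denote positive constants that may change from line to line.

We use the following facts from [4, Sections 2–4 and 10]. Set $\mathcal K=\{g\in L^2(\Omega);\ g\ge0,\ \int g=L\}$. Then $\gamma$ is the $L^2$ projection onto $\mathcal K$, the function $h$ is locally Lipschitz on $L^2(\Omega)$, and
$$-\frac12\int\gamma(v)^2-h(v)L=\max_{h\in\mathbb R}\Big\{-\frac12\int(v-h)_+^2-hL\Big\}=\min_{g\in\mathcal K}\int\Big(\frac12g^2-vg\Big).\tag{1}$$
The cost $F$ is coercive and of class $C^1$, with $DF(v)z=\int\nabla v\cdot\nabla z-\int(f+\gamma(v))z$. Problem (RP) has solutions. If $f_i\to f$ in $L^2(\Omega)$, any sequence of solutions for the loads $f_i$ has a subsequence converging strongly to a solution for $f$.

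The *slope* $S(v)$ at $v\in K$ is the least nonnegative number such that
$$DF(v)(v-v')\le S(v)\|v-v'\|\quad\text{for all }v'\in K.\tag{2}$$
It vanishes exactly at stationary points. Following [2], given $\kappa>0$, we call $(v^k)\subset K$ a *$\kappa$-descent sequence* if, for all $k$,
$$\kappa\|v^{k+1}-v^k\|^2\le F(v^k)-F(v^{k+1}),\qquad \kappa S(v^{k+1})\le\|v^{k+1}-v^k\|.\tag{3}$$

**Lemma 2.1.** *The relaxation algorithm generates $\kappa$-descent sequences, with $\kappa$ depending only on $\Omega$.*

**Proof.** The first inequality holds with $\kappa=1/2$, by [4, (67) and (69)]. The variational inequality defining $v^{k+1}$ gives, for $v'\in K$,
$$DF(v^{k+1})(v^{k+1}-v')\le\int\big(\gamma(v^k)-\gamma(v^{k+1})\big)(v^{k+1}-v').$$
Since $\gamma$ is nonexpansive in $L^2(\Omega)$, Poincaré's inequality yields the second one. □

## 3. When does the algorithm converge?

Let $\bar z$ be the mean value of $z$. Denote by $\sigma_1\le\sigma_2\le\cdots$ the eigenvalues of the quotient $\|z\|^2/|z-\bar z|_2^2$ on $H^1_0(\Omega)$; this spectrum is studied by Greco and Lucia [8]. The second case of the next theorem follows the principle that a single degenerate direction cannot prevent convergence, see Hale and Raugel [9].

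**Theorem 3.1.** *If $\sigma_1\ge1$ or $\sigma_2>1$, the relaxation algorithm converges in $H^1_0(\Omega)$ for all data and starting points.*

**Proof.** Let $z=v-v'$. The map $\gamma$ is unchanged when a constant is added to its argument, and $\gamma(v)-\gamma(v')$ has zero mean. Therefore
$$\int\big(\gamma(v)-\gamma(v')\big)Z\le|z-\bar z|_2\,|Z-\bar Z|_2\quad\text{for all }Z\in L^2(\Omega).\tag{4}$$

Assume that $\sigma_1\ge1$, and let $Z$ be the difference of the successors of $v$ and $v'$. Adding their variational inequalities and using (4), we get $\|Z\|^2\le\|z\|\|Z\|$. So the iteration map is nonexpansive. A limit point of $(v^k)$ is stationary, hence a fixed point. The distance from $v^k$ to this point is nonincreasing, and thus tends to $0$.

Assume now that $\alpha:=1-1/\sigma_2>0$. Let $t(v)$ be the $H^1_0$ scalar product of $v$ with a first eigenfunction. By (4), $F$ is strongly convex with modulus $\alpha$ on each level set of $t$. Hence, for $v,v'\in K$ with $t(v)=t(v')$,
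$$F(v)-F(v')\le S(v)\|v-v'\|-\frac\alpha2\|v-v'\|^2\le\frac{S(v)^2}{2\alpha}.\tag{5}$$
All limit points are stationary and have the same cost $F_\infty$. By (5), they are determined by their value of $t$. It suffices therefore to prove that $t_k=t(v^k)$ converges.

Set $e_k=F(v^k)-F_\infty$ and $d_k=\|v^k-v^{k-1}\|$. By (3), $d_k\to0$. If $t_k$ does not converge, its limit points form a nontrivial interval $I$, each point of which is the value of $t$ at a limit point of $(v^k)$. Let $k_1<k_2<\cdots$ be the positive indices with $t_k\in I$. For these, (3) and (5) give $e_k\le C(e_{k-1}-e_k)$, that is, $e_k\le\vartheta e_{k-1}$ with a fixed $\vartheta<1$. As $(e_k)$ is nonincreasing, $d_{k_i}\le C\vartheta^{i/2}$, and so $\sum_id_{k_i}<\infty$. This is impossible, since $t_k$ crosses the middle third of $I$ infinitely often with steps tending to $0$. □

**Example 3.2.** For $\Omega=B_r$ we have $\sigma_1=j^2/r^2$. Indeed, separate variables in $-\Delta z=\sigma(z-\bar z)$. The nonradial modes have zero mean and are Dirichlet eigenfunctions, the least eigenvalue being $j^2/r^2$. For a radial mode, $z-\bar z$ is a multiple of $J_0(\sqrt\sigma|x|)$, which has zero mean if and only if $J_1(\sqrt\sigma\,r)=0$.

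## 4. A tank with a sliding bubble

From now on $\Omega\subset\mathbb R^2$ contains a disc of radius larger than $j$, centered at the origin. We fix $R_0>j$ and set $L=\pi R_0^2+\eta$, where $\eta\in(0,1)$ will be small. Two situations are treated together.

- *Flat case.* Here $\Omega=B_{R_0}$. We set $b=0$, $\bar b=0$ and $\Sigma=\emptyset$.
- *General case.* Here $\bar B_{R_0}\subset\Omega$. We choose a ring $\Sigma=\{R_0<|x|<R_0'\}$, with closure in $\Omega$ and area at most $\eta^2$. The bank $b$ is a smooth radial function that vanishes on $B_{R_0}$, has a positive radial derivative on $\Sigma$, and equals a constant $\bar b\ge1$ beyond $\Sigma$.

The data are
$$\Phi=\bar b-b,\qquad f=-1+b+\Delta b+q,\tag{6}$$
where $q$ is a perturbation to be chosen. In the variables $u=\Phi-v$ and $H=\bar b-h$, the constraint reads $u\ge0$. By (1), $F(v)$ equals, up to a constant, $E_q(u):=E_0(u)+\int qu$, where
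$$E_0(u)=\frac12\|u\|^2+\int(b-1)u+\min_{g\in\mathcal K}\int\Big(\frac12g^2+(b+u)g\Big)=\max_{H\in\mathbb R}\mathcal L(u,H),\tag{7}$$
$$\mathcal L(u,H):=\frac12\|u\|^2+\int(b-1)u+HL-\frac12\int(H-b-u)_+^2 .$$
The maximum is attained at the level $H(u)$, and the minimum at $g(u)=(H(u)-b-u)_+$. Minimizers of $E_q$ are always understood over $u\ge0$, and $S(u)$ denotes the slope at $\Phi-u$.

For $\rho>0$, let $p_\rho$ be the solution of
$$p''+p'/r+p=0,\qquad p(\rho)=-1,\quad p'(\rho)=\rho/2.$$
Let $R(\rho)$ be the first zero of $p_\rho'$ beyond $\rho$, and set $P(\rho)=p_\rho(R(\rho))$.

**Lemma 4.1.** *The functions $R$ and $P$ are smooth, $P>0$ and $R'>0$. There is a unique $\rho_0$ with $R(\rho_0)=R_0$.*

**Proof.** The function $V=p_\rho'$ solves Bessel's equation of order one, with $V(\rho)=\rho/2$ and $V'(\rho)=1/2$. Its zeros are simple, so that $R$ and $P$ are smooth and $P=-V'(R)>0$.

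The derivative $\dot V=\partial_\rho V$ solves the same equation, with $\dot V(\rho)=0$ and $\dot V'(\rho)=\rho/2$. Hence $r(V\dot V'-V'\dot V)=\rho^3/4$. Evaluating at $r=R$, we get $R'=\dot V(R)/P=\rho^3/(4RP^2)$.

Finally,
$$V(r)=\frac{\pi\rho^2}4\big(J_2(\rho)Y_1(r)-Y_2(\rho)J_1(r)\big)$$
tends pointwise to $J_1(r)$ as $\rho\to0$. So $R(\rho)<R_0$ for small $\rho$, while $R(\rho)>\rho$ for all $\rho$. □

The *bubble* with parameter $\rho$ is the $C^{1,1}$ function
$$U(x)=\begin{cases}1+P+(\rho^2-|x|^2)/4,&|x|\le\rho,\\ P-p_\rho(|x|),&\rho\le|x|\le R,\\ 0,&|x|\ge R.\end{cases}$$
It satisfies $\Delta U=(1+P-U)_+-1$ in $B_R$. We set $U_y=U(\cdot-y)$.

**Proposition 4.2.** *In the general case, fix $\bar b$ large enough. For small $\eta$ there is a bubble $U$, with $R<R_0$, such that:*

(i) *every minimizer of $E_0$ is a translate of $U$;*

(ii) *for $|y|\le R_0-R$, the function $U_y$ is a minimizer, with level $\bar H=1+P$, and $\bar H<\bar b$ in the general case;*

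(iii) *its parameter $\rho$ tends to $\rho_0$ as $\eta\to0$.*

**Proof.** We may assume that $\Omega$ is a disc centered at $0$. Indeed, in the general case, extension by zero to a larger disc does not increase $E_0$, and leaves it unchanged if the level is below $\bar b$. So the statement for the larger disc implies the one for $\Omega$. The constants in this proof do not depend on $\eta$ or $b$.

*Step 1: a priori bounds.* Let $z=\frac12\big(J_0(j|x|/R_0)-J_0(j)\big)$ on $B_{R_0}$, extended by zero, and let $\bar z$ be its mean over $B_{R_0}$. Then $0\le z\le1$ and $\|z\|^2=(j/R_0)^2\int_{B_{R_0}}(z-\bar z)^2$. In (7), take $g=L/(\pi R_0^2)+\bar z-z$ on $B_{R_0}$ and $g=0$ elsewhere. For small $\eta$ this gives
$$E_0(z)\le\frac{\pi R_0^2}2-\frac12\Big(1-\frac{j^2}{R_0^2}\Big)\int_{B_{R_0}}(z-\bar z)^2+C\eta\le\frac{\pi R_0^2}2-c_0,$$
with $c_0>0$.

Let $u$ be a minimizer. Since $E_0(u)\ge\frac12\|u\|^2-\int u$, the integral of $u$ is bounded. Since $L\ge\int_{B_{R_0}}(H(u)-u)$, so is $H(u)$. In the general case we fix $\bar b$ larger than this bound. In both cases $g(u)$ is then bounded by $C$ and vanishes a.e. outside $B_{R_0}\cup\Sigma$.

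We have the identity
$$\mathcal L(u,H)=\mathcal L(0,H)+\frac12\|u\|^2+\int_0^\infty\!\!\int_{\{u>t\}}\big(\max(b,H-t)-1\big)\,dx\,dt.\tag{8}$$
It gives $E_0(u)\ge\mathcal L(0,1)-\int u\ge\pi R_0^2/2-\int u$. Thus $\int u\ge c_0$.

*Step 2: symmetrization.* Let $u^*$ be the Schwarz symmetrization of $u$. Neither of the last two terms in (8) increases when $u$ is replaced by $u^*$, by the Pólya–Szegő inequality and because $b$ is radially nondecreasing. Taking $H=H(u^*)$, we see that $u^*$ is a minimizer and that $\|u^*\|=\|u\|$.

*Step 3: radial minimizers.* Let $u$ be a radially nonincreasing minimizer, with level $H$. It solves a classical obstacle problem on a disc with zero obstacle and bounded load, and so belongs to $C^1(\bar\Omega)$. On the set $\{u>0\}=B_s$ we have $\Delta u=b-1+g(u)$. If $s\ge R_0$, then
$$0\ge2\pi s\,u'(s)=\int_{B_s}\big(b-1+g(u)\big)\ge\eta-C\eta^2,$$
which is false for small $\eta$. Hence $s<R_0$, $u'(s)=0$ and $\int_{B_s}g(u)=\pi s^2$. In particular $H\ge1$, and the volume constraint reads
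$$\eta=\pi(H-1)(R_0^2-s^2)+\int_\Sigma(H-b)_+.\tag{9}$$

On $B_s$ we have $-1\le\Delta u\le H-1$. Integrating from $0$ and from $s$, we obtain $r|u'|\le r^2/2$ and $r|u'|\le(H-1)s^2/2$. Multiplying these gives $|u'|^2\le(H-1)s^2/4$. Since $\int u\ge c_0$, it follows that $H-1\ge c$. By (9), $R_0-s\le C\eta$, so that $s>j$ for small $\eta$.

The function $p=H-1-u$ is nondecreasing and nonconstant on $[0,s]$, and $\Delta p=-\max(p,-1)$. If $p(0)\ge-1$, then $p=p(0)J_0$, which is not monotone beyond $j$. So $p(0)<-1$, and $p'=r/2$ until $p$ reaches $-1$, at some $\rho<s$. From there on $p=p_\rho$, and $s=R(\rho)$ because the zeros of $p_\rho'$ are simple. Thus $u$ is a bubble, $H=1+P(\rho)$, and $\rho\to\rho_0$ as $\eta\to0$.

Set $\Lambda=\pi P(R_0^2-R^2)$. If $\rho_1,\rho_2$ are the parameters of two such minimizers, (9) gives
$$|\Lambda(\rho_1)-\Lambda(\rho_2)|\le\eta^2|P(\rho_1)-P(\rho_2)|.$$
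By Lemma 4.1, $\Lambda'(\rho_0)<0$. Hence $\rho_1=\rho_2$ for small $\eta$. Call $U$ the corresponding bubble.

*Step 4: conclusion.* Any minimizer satisfies $u^*=U$ and $\|u\|=\|u^*\|$. By the theorem of Brothers and Ziemer [5], this equality forces $u$ to be a translate of $u^*$, provided that $\{\nabla u^*=0,\ 0<u^*<\max u^*\}$ is a null set. Here this set is empty, which proves (i). For $|y|\le R_0-R$, (8) shows that $\mathcal L(U_y,\cdot)=\mathcal L(U,\cdot)$, which proves (ii). □

Let $E^*=E_0(U)$. For $|y|\le R_0-R$, the derivative $DE_0(U_y)$ is the reaction of the obstacle,
$$\lambda_y=\big(\max(b,\bar H)-1\big)\mathbf 1_{\Omega\setminus B_R(y)}.\tag{10}$$
It is at least $P$ outside $B_R(y)$.

## 5. Second-order analysis

Let $\omega_y=\{\bar H-b-U_y>0\}$ be the wet set. Let $\Pi_y$ be the $L^2$ projection onto the functions that vanish outside $\omega_y$ and have zero mean. Define the symmetric form
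$$Q_y(z,z')=\int\nabla z\cdot\nabla z'-\int(\Pi_yz)z',\qquad Q_y(z)=Q_y(z,z).$$

**Lemma 5.1.** *For small $\eta$ and $|y|\le R_0-R$, the form $Q_y$ is nonnegative on $H^1_0(B_R(y))$. It vanishes there only at the functions $\xi\cdot\nabla U_y$, $\xi\in\mathbb R^2$.*

**Proof.** Let $\mathcal R=\{\rho<|x|<R\}$. After a translation, the form is
$$Q(z)=\|z\|^2-\int_{\mathcal R}z^2+\frac1{\operatorname{meas}(\mathcal R)+\mu}\Big(\int_{\mathcal R}z\Big)^2,$$
where $0\le\mu\le\pi(R_0^2-R^2)+\eta^2$. It is diagonal with respect to angular Fourier modes. A mode of order $m\ge1$ with radial part $Z$ contributes a positive multiple of $T(Z)+(m^2-1)\int_0^RZ^2\,dr/r$, where
$$T(Z)=\int_0^R\Big(Z'^2+\frac{Z^2}{r^2}-\mathbf 1_{\{r>\rho\}}Z^2\Big)r\,dr.$$
The function $-U'$ is of class $C^1$ on $[0,R]$, positive inside and zero at both ends, and it solves the Euler equation of $T$. It is therefore the ground state: $T\ge0$, with equality only at multiples of $U'$. This settles the nonradial modes.

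For the radial mode, consider first the limiting values $\rho=\rho_0$, $\mu=0$. Suppose that $Q(z)\le0$ for some radial $z\ne0$. Minimizing the Rayleigh quotient, we obtain a radial $z\neq0$ in $H^1_0(B_R)$ and $\sigma\le1$ such that $-\Delta z=\sigma\mathbf 1_{\mathcal R}(z-\bar z)$, the mean being taken over $\mathcal R$. Then $Z=z'$ vanishes on $[0,\rho]$ and at $R$. Differentiating the equation on $(\rho,R)$ gives
$$T(Z)=(\sigma-1)\int_\rho^RZ^2r\,dr\le0.$$
So $Z$ is a multiple of $U'$ that vanishes on $[0,\rho]$. Hence $z=0$, a contradiction.

For these limiting values, $Q$ is thus positive on radial functions. Being a compact perturbation of $\|z\|^2$, it is coercive there. After dilation to the unit disc, $Q$ depends continuously on $(\rho,\mu)$ in the norm of quadratic forms, since $H^1_0\subset L^4$. Coercivity therefore persists for small $\eta$. □

We now fix $\eta$ and $b$, and choose $a>0$ and $\delta_1>0$ such that
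$$a+2\delta_1<R_0-R,\qquad 2\delta_1<\min(R-\rho,\,1/12).$$
The estimates below are uniform for $|y|\le a+2\delta_1$.

**Lemma 5.2.** *For $z,z'\in H^1_0(\Omega)$ with $\|z\|$ small,*
$$DE_0(U_y+z)z'=\int\lambda_yz'+Q_y(z,z')+O\big(\|z\|^{6/5}\|z'\|\big).$$

**Proof.** Set $\psi=\bar H-b-U_y$ and $\zeta=H(U_y+z)-\bar H-z$. Since the level is locally Lipschitz, $|\zeta|_4\le C\|z\|$. We have
$$g(U_y+z)-g(U_y)=(\psi+\zeta)_+-\psi_+=\mathbf 1_{\omega_y}\zeta+\varrho,\qquad|\varrho|\le|\zeta|\mathbf 1_{\{|\psi|\le|\zeta|\}}.$$
The gradient of $\psi$ does not vanish on $\{\psi=0\}$, so $\operatorname{meas}\{|\psi|\le t\}\le Ct$. Distinguishing whether $|\zeta|\le t$ or not, we get $|\varrho|_2^2\le Ct^3+t^{-2}|\zeta|_4^4$. The choice $t=\|z\|^{4/5}$ gives $|\varrho|_2\le C\|z\|^{6/5}$.

The difference $g(U_y+z)-g(U_y)$ has zero integral, so the mean of $\zeta$ over $\omega_y$ is $O(\|z\|^{6/5})$. Hence this difference equals $\Pi_y\zeta=-\Pi_yz$, up to $O(\|z\|^{6/5})$ in $L^2(\Omega)$. Since $DE_0(u)z'=\int\nabla u\cdot\nabla z'+\int(b-1+g(u))z'$, the result follows. □

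For $u\ge0$, $u\neq0$, define
$$y=y(u)=\frac{\int xu}{\int u},\qquad w=u-U_y,\qquad M(u)=\|w\|^2+\int_{\Omega\setminus B_R(y)}u.$$
The barycenter $y(u)$ is Lipschitz on $\{u\ge0;\ \int u\ge\frac12\int U\}$, and $y\mapsto U_y$ is Lipschitz with values in $H^1$. For $r_0>0$, the set
$$\mathcal N=\{u\ge0,\ u\ne0;\ |y(u)|<a+2\delta_1,\ \|w\|<r_0\}$$
is open in the cone of nonnegative functions. On it, $\int(x-y)w=0$.

**Proposition 5.3.** *If $r_0$ is small, then for all $u\in\mathcal N$,*
$$cM(u)\le DE_0(u)w\le CM(u),\qquad cM(u)\le E_0(u)-E^*\le CM(u).\tag{11}$$

**Proof.** By Lemma 5.2, $DE_0(u)w=\int\lambda_yu+Q_y(w)+O(\|w\|^{11/5})$. This gives the first upper bound.

Suppose that the first lower bound fails for all $c$ and $r_0$. Then there are $u_i=U_{y_i}+w_i$, with $0\ne w_i\to0$, such that $z_i=w_i/\|w_i\|$ satisfies
$$\frac{P}{2\|w_i\|}\int_{\Omega\setminus B_R(y_i)}|z_i|+1-|\Pi_{y_i}z_i|_2^2\le o(1).$$
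Along a subsequence, $y_i\to y$, and $z_i\to z$ weakly in $H^1_0$ and strongly in $L^2$. The inequality shows that $z$ vanishes outside $B_R(y)$ and that $|\Pi_yz|_2\ge1\ge\|z\|$. By Lemma 5.1, $z=\xi\cdot\nabla U_y$ with $\xi\ne0$. But $0=\int(x-y)z=-\xi\int U$, a contradiction.

The points $U_y+tw$, $0\le t\le1$, belong to $\mathcal N$ and have barycenter $y$. Integrating the first pair of inequalities along this segment gives the second pair. □

## 6. Perturbation of the load

Given a bounded function $q$, set
$$e(u)=E_q(u)-E^*,\qquad W(y)=\int qU_y,\qquad N(y)=\sup_{B_R(y)}|q|.$$
We compare $E_q$ with the function $W$ of two variables. It is essential that the errors involve the size of $q$ only on the bubble.

**Proposition 6.1.** *There is $c_1>0$ such that the following holds if $|q|_\infty\le c_1$. For $u\in\mathcal N$, with $\tau=S(u)+N(y)$,*
$$e(u)\ge W(y)+c\|w\|^2-CN(y)^2,\tag{12}$$
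$$|e(u)-W(y)|\le C\tau^2,\tag{13}$$
$$|\nabla W(y)|\le CS(u)+C\tau^{17/15}.\tag{14}$$
*The constants do not depend on $q$.*

**Proof.** Take $c_1=c/4$, with $c$ as in (11). Then
$$\Big|\int qw\Big|\le CN\|w\|+c_1M\le\frac c2M+CN^2.$$
Since $e(u)-W(y)=E_0(u)-E^*+\int qw$, we obtain (12). By (2) and (11),
$$S(u)\|w\|\ge DE_q(u)w\ge\frac c2M-CN^2.\tag{15}$$
Hence $M\le C\tau^2$, and (13) follows.

We have $\nabla W(y)=-\int q\nabla U_y$, so $|\nabla W|\le CN\le C$. It is thus enough to prove (14) for small $\tau>0$. Set $t=\tau^{2/3}$. Choose a unit vector $\xi$ with $\xi\cdot\nabla W(y)=|\nabla W(y)|$, and let $y'=y-t\xi$ and $z=U_{y'}-U_y$.

Then $\|z\|\le Ct$, and $z=t\,\xi\cdot\nabla U_y+O(t^2)$ uniformly. Outside $B_R(y)$, the function $z$ is $O(t^2)$ and is supported in a set of area $O(t)$. As $N\le t$, we deduce that
$$\int\lambda_yz=O(t^3),\qquad\int qz=-t|\nabla W(y)|+O(t^3).\tag{16}$$

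We next show that $z$ is almost in the kernel of $Q_y$. Since $DE_0(U_y+z)=\lambda_{y'}$, Lemma 5.2 gives
$$Q_y(z,w)=\int(\lambda_{y'}-\lambda_y)w+O(t^{6/5}\tau).$$
By (10), $\lambda_{y'}-\lambda_y$ is bounded and supported in the ring $\Gamma=\{R-t\le|x-y|\le R+t\}$. The integral of $|w|$ over the outer half of $\Gamma$ is at most $M$. Comparing the two halves along rays, we get
$$\int_\Gamma|w|\le CM+Ct\int_\Gamma|\nabla w|\le C\big(M+t^{3/2}\|w\|\big)\le C\tau^2.$$
Hence $Q_y(z,w)=O(t^{6/5}\tau)$. Applying Lemma 5.2 with the roles of $z$ and $w$ exchanged, and using (16), we find
$$DE_q(u)z=-t|\nabla W(y)|+O\big(t^3+t^{6/5}\tau+t\tau^{6/5}\big)=-t|\nabla W(y)|+O\big(t\tau^{17/15}\big).$$

Finally, $U_{y'}$ is feasible and $u-U_{y'}=w-z$. By (2) and (15),
$$CtS(u)\ge DE_q(u)(w-z)\ge t|\nabla W(y)|-Ct\tau^{17/15}-C\tau^2.$$
Dividing by $t$ gives (14). □

We now construct a load for which $W$ is a Mexican hat. Write $y=(a+\delta)(\cos\theta,\sin\theta)$.

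**Lemma 6.2.** *There is $q_1\in C_c^\infty(\mathbb R^2)$, vanishing on $B_{R+a}$, such that for $0<\delta\le2\delta_1$,*
$$\int q_1U_y=e^{-1/\delta}\big(2-\cos(\theta-\delta^{-2})\big),\qquad\sup_{B_R(y)}|q_1|\le C\delta^{-12}e^{-1/\delta}.$$

**Proof.** Let $(r,\vartheta)$ be the polar coordinates of $x$, and set $t=r-R-a$ and $s=a+\delta$. We look for
$$q_1=\operatorname{Re}\big(\alpha_0(t)+\alpha_1(t)e^{i\vartheta}\big),\qquad\alpha_m(t)=0\ \text{ for }t\le0.$$
Only the circles with $0\le t\le\delta$ contribute to $\int q_1U_y$. On them $|x-y|\ge R-2\delta_1>\rho$, and, with $\chi=\vartheta-\theta$,
$$R^2-|x-y|^2=X-4rs\sin^2(\chi/2),\qquad X:=(\delta-t)(2R+t-\delta).$$
Note that $4rs-X=(r+s)^2-R^2>0$.

Since $U(R)=U'(R)=0$ and $U''(R^-)=P$, we can write $U(x)=(R^2-|x|^2)^2\,\tilde U(R^2-|x|^2)$ for $\rho\le|x|\le R$, with $\tilde U$ smooth and positive. The substitution $2\sqrt{rs}\sin(\chi/2)=\sqrt X\,\xi$ gives, for $m=0,1$,
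$$\int\alpha_m(t)e^{im\vartheta}U_y\,dx=e^{im\theta}\int_0^\delta(\delta-t)^{5/2}G_m(\delta,t)\alpha_m(t)\,dt,$$
where
$$G_m=(2R+t-\delta)^{5/2}\sqrt{\frac rs}\int_{-1}^1(1-\xi^2)^2\,\tilde U\big(X(1-\xi^2)\big)\Big(1-\frac{X\xi^2}{2rs}\Big)^m\Big(1-\frac{X\xi^2}{4rs}\Big)^{-1/2}d\xi.$$
This kernel is smooth on the triangle $0\le t\le\delta\le2\delta_1$, and positive on its diagonal. We have to solve
$$\int_0^\delta(\delta-t)^{5/2}G_m(\delta,t)\alpha_m(t)\,dt=W_m(\delta),\qquad W_0=2e^{-1/\delta},\quad W_1=-e^{-1/\delta-i/\delta^2}.\tag{17}$$

We use the classical reduction of Abel equations, see [7]. The operator $I\varphi(\delta)=\int_0^\delta(\delta-t)^{-1/2}\varphi(t)\,dt$ is injective. It transforms (17) into
$$\int_0^\delta(\delta-t)^3\tilde G_m(\delta,t)\alpha_m(t)\,dt=IW_m(\delta),\qquad\tilde G_m(\delta,t)=\int_0^1\frac{\xi^{5/2}}{\sqrt{1-\xi}}\,G_m\big(t+\xi(\delta-t),t\big)\,d\xi.$$
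For continuous $\alpha_m$, both sides vanish at $0$ with their first three derivatives. Differentiating four times, we obtain the equivalent equation
$$6\tilde G_m(\delta,\delta)\alpha_m(\delta)+\int_0^\delta\partial_\delta^4\big[(\delta-t)^3\tilde G_m(\delta,t)\big]\alpha_m(t)\,dt=I\big(W_m^{(4)}\big)(\delta).$$
This is a Volterra equation of the second kind with smooth data, so it has a smooth solution on $[0,2\delta_1]$.

We have $|W_m^{(4)}|\le C\delta^{-12}e^{-1/\delta}$, and this bound is increasing for $\delta<1/12$. By Gronwall's lemma, $\alpha_m$ satisfies a bound of the same form. In particular, all its derivatives vanish at $0$. We extend it by zero for $t<0$, and smoothly with compact support for $t>2\delta_1$. Since $t\le\delta$ on $B_R(y)$, the estimate of $q_1$ follows. □

## 7. Nonconvergence

**Theorem 7.1.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain containing a disc of radius larger than $j$, centered at the origin. There exist $L>0$, $f\in C^\infty(\bar\Omega)$, a nonnegative $\Phi\in C_c^\infty(\Omega)$, a bubble $U$ and $a>0$ with the following properties.*

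(i) *The solutions of* (RP) *are the functions $\Phi-U_y$, $|y|\le a$.*

(ii) *For each $\kappa>0$ there are $\delta_*>0$ and a set $\mathcal O$, open in $K$, that contains $\Phi-U_y$ for $a<|y|<a+\delta_*$. The set of limit points of every $\kappa$-descent sequence starting in $\mathcal O$ is the whole circle*
$$\mathcal C=\{\Phi-U_y;\ |y|=a\}.$$

*If $\Omega$ is itself a disc centered at the origin, we may take $\Phi=0$, and $f$ as close to $-1$ as we wish in any given $C^m$ norm.*

**Proof.** (i) Let $q_2\ge0$ be a smooth function whose zero set is $\bar B_{R+a+\delta_1}$, with $|q_2|_\infty\le c_1/2$. We take the data (6) with $q=q_2+\nu q_1$, where $\nu>0$ is small and $\nu|q_1|_\infty\le c_1/2$. Since $q_2$, and then $\nu$, can be chosen arbitrarily small, the flat case gives the last assertion of the theorem.

Set $\delta=|y(u)|-a$. Let $A=A(\delta)$ be equal to $\nu e^{-1/\delta}$ for $\delta>0$, and to $0$ otherwise. We have $E_q\ge E_{\nu q_1}$. Apply (12) to $\nu q_1$, and note that $\delta^{-24}e^{-1/\delta}$ is bounded. For small $\nu$, Lemma 6.2 then gives
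$$e(u)\ge\tfrac12A(\delta)+c\|w\|^2\quad\text{for all }u\in\mathcal N.\tag{18}$$

By Proposition 4.2, the minimizers of $E_{q_2}$ are the $U_y$ with $|y|\le a+\delta_1$. They lie in the open set $\mathcal N$. By the stability property recalled in Section 2, all minimizers of $E_q$ lie in $\mathcal N$ if $\nu$ is small. We fix such a $\nu$. Since $e(U_y)=0$ for $|y|\le a$, (18) proves (i). In particular, $e\ge0$ on the whole feasible set.

(ii) For $0<\delta<\delta_1$, introduce the phase $\phi=\theta-\delta^{-2}$. By Lemma 6.2,
$$W=A(2-\cos\phi),\qquad N\le C\delta^{-12}A.$$
Hence $\partial_\theta W=A\sin\phi$ and $\partial_\delta W=\delta^{-2}W+2\delta^{-3}\partial_\theta W$. Since $A\le W\le3A$, we deduce that
$$|\nabla W|\ge c\,\delta A,\qquad\text{and}\qquad|\nabla W|\ge\tfrac12\delta^{-3}A\ \text{ if }|\sin\phi|\ge\tfrac12.\tag{19}$$

For $\beta\in\{2,4\}$ and $e_*>0$, consider the relatively open sets
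$$\mathcal O_\beta=\{u\in\mathcal N;\ e(u)<\beta A(\delta),\ e(u)<e_*\}.$$
In what follows, constants may depend on $\kappa$, and $o(1)$ refers to $e_*\to0$, uniformly on $\mathcal O_4$. On this set $\delta>0$, and (18) shows that $\delta$ and $\|w\|$ are $o(1)$. Since $e(U_y)=W(y)\le3A$, the set $\mathcal O_4$ contains $U_y$ for all small $\delta>0$. We show that $\mathcal O=\Phi-\mathcal O_4$ is suitable when $e_*$ is small.

*Step 1: the steps are short.* Let $u\in\mathcal O_4$, let $u'$ be the next term of the sequence, and set $d=\|u'-u\|$. Primes refer to $u'$. By (3), $\kappa d^2\le4A$, so that $|y'-y|\le Cd\le CA^{1/2}$. It follows that $u'\in\mathcal N$ and $\delta'/\delta=1+o(1)$. With the nearest determination of the angle $\theta'$, we also have
$$|A'-A|\le C\delta^{-2}Ad=o(A),\qquad|\theta'-\theta|+|\phi'-\phi|\le C\delta^{-3}A^{1/2}=o(1).\tag{20}$$

*Step 2: both sets $\mathcal O_\beta$ are invariant.* Suppose that $u\in\mathcal O_\beta$ and $u'\notin\mathcal O_\beta$. Then
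$$\beta A'\le e(u')\le e(u)-\kappa d^2<\beta A-\kappa d^2.$$
With (20), this gives $e(u')=(\beta+o(1))A'$ and the much better bound $d\le C\delta^{-2}A$. By (3), $S(u')\le C\delta^{-2}A$, and so $\tau'\le C\delta^{-12}A$. Now (13) and (14) yield
$$W(y')=(\beta+o(1))A',\qquad|\nabla W(y')|\le C\delta^{-2}A.$$
If $\beta=4$, the first relation contradicts $W(y')\le3A'$. If $\beta=2$, it gives $\cos\phi'=o(1)$, and then the second one contradicts (19).

*Step 3: the sequence approaches the circle.* Let $(u^k)$ start in $\mathcal O_4$, where it remains by Step 2. By (3), $S(u^k)\to0$. By (14) and (19),
$$c\,\delta_kA_k\le C\big(S(u^k)+S(u^k)^{17/15}\big)+C\big(\delta_k^{-12}A_k\big)^{17/15}.$$
The last term is $o(\delta_kA_k)$ and can be absorbed in the left-hand side. Hence $\delta_k\to0$. Then $e(u^k)\to0$, and $w_k\to0$ by (18). The bounds of Step 1 now show that $A_{k+1}/A_k\to1$, and that the increments of $\theta_k$ and $\phi_k$ tend to $0$.

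*Step 4: the phase is bounded.* Suppose first that the sequence enters $\mathcal O_2$. It then stays there, and (12) gives $W(y_k)\le(2+o(1))A_k$, so that $\cos\phi_k\ge-1/2$. Since its increments tend to $0$, the phase eventually stays in one component of $\{\cos\phi\ge-1/2\}$.

Otherwise, $2\le e(u^k)/A_k<4$ for all $k$. If $(\phi_k)$ were unbounded, there would be arbitrarily late and arbitrarily long runs of consecutive indices with $\cos\phi_k\ge1/2$. For such an index, $e(u^k)-W(y_k)\ge A_k/2$. Since $N(y_k)^2/A_k\to0$, (13) gives $S(u^k)^2\ge cA_k$ for large $k$. By (3),
$$e(u^{k-1})-e(u^k)\ge cA_k.$$
Thus $e(u^k)/A_k$ would decrease by a fixed amount at each step of a late run. This is impossible in a long run, because the ratio stays in $[2,4]$.

In both cases $(\phi_k)$ is bounded. Therefore $\theta_k=\phi_k+\delta_k^{-2}$ tends to $+\infty$, with increments tending to $0$. The limit points of $(y_k)$ are thus all the points of the circle $|y|=a$. Since $w_k\to0$, the proof is complete. □

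**Corollary 7.2.** *Let $\Omega$ be a disc of radius $r$. The relaxation algorithm converges for all data and starting points if and only if $r\le j$.*

**Proof.** Combine Theorem 3.1 and Example 3.2 with Lemma 2.1 and Theorem 7.1. □

**Remark 7.3.** In the example the obstacle is active, the load is not analytic, and the water level $h(v^k)$ converges. We do not settle whether nonconvergence can occur without an obstacle, with analytic data, or for $n=1$. For domains other than discs, there is a gap between the hypotheses of Theorems 3.1 and 7.1.

## 8. Consequences for numerical approximation

Let $V_\varepsilon\subset H^1_0(\Omega)$ be a space of continuous piecewise affine finite elements on a polygon contained in $\bar\Omega$, extended by zero. Let $K_\varepsilon\subset V_\varepsilon$ be defined by imposing the obstacle at the nodes, as in [4, Section 11]. The discrete algorithm is obtained by replacing $K$ with $K_\varepsilon$. The next result shows that the closeness of discrete and continuous iterates, discussed in [4, Section 10], cannot in general be uniform in $k$.

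**Proposition 8.1.** *Take the data of Theorem 7.1, with $\kappa$ as in Lemma 2.1, and let $(v^k)$ be generated by the relaxation algorithm from $v^0\in\mathcal O$. For every triangulation and every discrete starting point, the discrete iterates $v^k_\varepsilon$ converge. Consequently,*
$$\limsup_{k\to\infty}\|v^k_\varepsilon-v^k\|\ge\tfrac12\operatorname{diam}\mathcal C>0.$$

**Proof.** On a triangle, for each sign pattern of the nodal values of $v-h$, the integral of $(v-h)_+^2$ is a rational function of these values. By (1), $F$ is therefore semialgebraic on $V_\varepsilon$, and $K_\varepsilon$ is a polyhedron.

The discrete iterates are bounded, and satisfy (3) relative to $K_\varepsilon$, by the argument of Lemma 2.1. By [2, Theorem 2.9], a bounded sequence satisfying (3) for a $C^1$ semialgebraic function on a polyhedron converges. Since $(v^k)$ accumulates at every point of $\mathcal C$, the inequality follows. □

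Finally, uniqueness of the solution and smoothness of the data give no bound on the number of iterations.

**Proposition 8.2.** *Let $\Omega$ be as in Theorem 7.1, and let $(k_i)$ be any sequence of positive integers. There are smooth data for which* (RP) *has a unique solution $\bar v$, and starting points $v_i^0\in K$ with $c/i\le\|v_i^0-\bar v\|\le C/i$, such that for large $i$ the relaxation algorithm needs more than $k_i$ iterations to halve the distance to $\bar v$.*

**Proof.** In (6), choose a smooth $q\ge0$ with zero set $\bar B_R$, such that $q\le i^{-3}/k_i$ on $B_{R+1/i}$ for all $i$. It can be obtained as a sum, with sufficiently small positive coefficients, of smooth nonnegative functions with zero sets $\bar B_{R+1/i}$. By Proposition 4.2, $U$ is the only minimizer of $E_q$.

Start from $u^0=U_y$ with $|y|=1/i$, for $i$ large. Its distance to $U$ is of exact order $1/i$, since $y\mapsto U_y$ and the barycenter are Lipschitz. For $k\le k_i$, (3) and the Cauchy–Schwarz inequality give
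$$\|u^k-u^0\|^2\le Ck\,W(y)\le Ci^{-3}.$$
The conclusion follows. □
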